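\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\HCB}{\textsc{HCB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Replicable Designs for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi, Bhandari and Blum introduced replicable online learning with costs drawn from adversarially chosen, time-varying distributions, and asked what can be done with bandit feedback. We show that in their model a bandit algorithm can replicate its entire \emph{design} at essentially no cost in the regret rate. We give an algorithm for $n$ arms with regret $\tO(\sqrt{nT}/\eps)$ such that, with high probability, two independent runs give every arm the same probability in every round, up to a factor $e^{\eps}$. The runs share no randomness. We prove that this regret is optimal in $n$, $T$ and $\eps$ simultaneously, up to logarithmic factors, even for iid costs.

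As consequences, we obtain the per-round form of adversarial $\rho$-replicability with regret $\tO(\sqrt{nT}/\rho)$, and an algorithm with regret $\tO(\sqrt{nT})$ that is stable in the sense of Lai and Wei under arbitrary non-stationarity. The method extends to online linear optimization with bandit feedback.

Finally, with regret $\tO(n\sqrt T/\eps)$ we replicate the law of the whole action sequence. Every statistical procedure that is valid for fixed designs then remains valid, up to a factor $e^\eps$ and a negligible additive term, on the adaptively collected data.
\end{abstract}

\section{Introduction}

An experiment run by a bandit algorithm chooses its own design. The probability that a patient receives a treatment depends on the noise in earlier outcomes, so a second team working in the same environment may end up running a very different experiment. This has statistical consequences: when the assignment probabilities do not concentrate, standard estimators can lose their usual guarantees \cite{ZCTM}.

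Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS} call an algorithm replicable if two runs with shared randomness and independent samples usually return the same output. Ahmadi, Bhandari and Blum \cite{ABB} brought this notion to environments that change over time. An oblivious adversary fixes distributions $\calD_1,\dots,\calD_T$, and the cost vector of round $t$ is drawn from $\calD_t$. The model contains both iid and worst-case inputs. For experts and for online linear optimization they obtain regret $\tO(T^{5/6})$ with identical action sequences in the two runs. They also propose a per-round notion, which asks that
\[
\Pr_{S,S',R}\,[a_t(S,R)=a_t(S',R)]\ge 1-\rho\qquad\text{for each } t,
\]
where $S,S'$ are independent inputs and $R$ is the shared randomness. Their algorithms see the full cost vector, and the first direction they leave open is bandit feedback.

Bandit feedback brings a difficulty of its own. With full information, the cumulative costs seen in two runs are within about $\sqrt T$ of each other, and the algorithms of \cite{ABB} rest on this fact. A bandit algorithm with low regret must nearly stop observing bad arms, so its estimates of those arms are far less accurate. In an iid environment this is harmless, since a bad arm stays bad. With time-varying distributions the arm can come back, and the two runs then disagree about when it has caught up.

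We show that this difficulty can be overcome at the optimal regret rate. Let $p_t(a)$ be the probability that the algorithm plays $a$ in round $t$, given its history. We call $(p_1,\dots,p_T)$ the \emph{design} of the run. An algorithm is \emph{$(\eps,\delta)$-design-replicable} if, for all $\calD_1,\dots,\calD_T$, the designs of two fully independent runs satisfy
\begin{equation}\label{eq:def}
\Pr\big[\forall t,\ \forall a:\ e^{-\eps}p'_t(a)\le p_t(a)\le e^{\eps}p'_t(a)\big]\ge 1-\delta .
\end{equation}
The comparison is multiplicative, so it constrains rarely played arms as well. These are the arms that dominate the variance of importance-weighted estimates.

\begin{remark*}
Design replicability implies the per-round notion of \cite{ABB}. Unlike their whole-sequence notion it uses no shared randomness, but it does not make the two action sequences identical. We do not prove exact equality of whole action sequences in this paper. Section~\ref{sec:law} shows that their \emph{laws} can be made nearly identical.
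\end{remark*}

\subsection{Our Contributions}

We determine the regret of design-replicable multi-armed bandits up to logarithmic factors. The upper bound comes from one potential function, which we then reuse for linear costs and for whole action sequences.

\subsubsection{Design-Replicable Multi-Armed Bandits}

Exponential weights is insensitive to errors that are small compared with its temperature (the inverse of its learning rate). Its regret, however, grows with the temperature. Our algorithm raises the temperature only when a poorly estimated arm approaches the lead, and it makes the adversary pay for the increase. There are three ingredients.

\paragraph{Exploring according to the worst lag.} Each arm has a \emph{scale}, which is at least the largest amount by which it has ever trailed the leader. We explore it at a rate inversely proportional to its scale. This is cheap, and it keeps the estimation error of each arm below a small fraction of that arm's scale.

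\paragraph{Betting on comebacks.} An arm of scale $r$ has to recover a lag of about $r$ before it matters. Such a recovery is much larger than the estimation error, so both runs see it in the same way. We put a growing stake on the recovering arm and gain nearly $r$, up to logarithmic factors, relative to the leader.

\paragraph{Spending the gains on temperature.} A fraction of each gain is locked in, so that it cannot be lost if the arm falls behind again. It pays for a temperature high enough to hide the error of the returning arm.

\begin{theorem}[Informal; see Theorem~\ref{thm:mab}]
There is an $(\eps,\delta)$-design-replicable algorithm for $n$ arms whose regret is $\tO(\sqrt{nT}/\eps)$ with high probability. It uses $O(n)$ arithmetic operations per round.
\end{theorem}

The design stays close to a deterministic sequence that depends only on the mean costs. Section~\ref{sec:conseq} deduces per-round replicability, Lai--Wei stability, and a central limit theorem for the importance-weighted estimates.

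\subsubsection{Online Linear Optimization with Bandit Feedback}

The analysis separates the potential from the exploration rule. For linear costs we explore with a random basis, drawn with probability proportional to a high power of its rescaled volume. This is a smooth version of the barycentric spanners of \cite{AK}.

\begin{theorem}[Informal; see Theorem~\ref{thm:lin}]
Online linear optimization in $\R^d$ with bandit feedback has an $(\eps,\delta)$-design-replicable algorithm with expected regret $\tO(\mathrm{poly}(d)\sqrt T/\eps)$.
\end{theorem}

\subsubsection{Replicating the Law of the Entire Action Sequence}

The potential tolerates errors proportional to the scales, so we can add noise of that size on purpose. This makes the action sequence nearly independent of the realized costs, although it still adapts to their means.

\begin{theorem}[Informal; see Theorem~\ref{thm:law}]
There is an algorithm for $n$ arms with expected regret $\tO(n\sqrt T/\eps)$ for which the joint law of the costs and the actions is $(\eps,\delta)$-close to that of an experiment whose actions are all drawn in advance.
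\end{theorem}

\subsubsection{Lower Bounds}

The lower bounds move the mean of one arm in steps too small to detect. A replicable algorithm can change its behavior only slightly at each step.

\begin{theorem}[Informal; see Theorems~\ref{thm:lb} and~\ref{thm:lb2}]
Even on iid inputs, design replicability forces regret $\Omega(\min\{T,\sqrt{nT}/\eps\})$. Per-round $\rho$-replicability forces regret $\Omega(\min\{T,\sqrt{nT}+\sqrt T/\rho\})$, and so does replicability in law with $\rho=\eps+\delta$.
\end{theorem}

Thus, for design replicability, time-varying distributions cost only logarithmic factors more than iid inputs.

\subsection{Further Related Work}

Replicable bandits were introduced in \cite{EKK}; recent work includes \cite{BGS,DB}. These papers require identical action sequences and assume a fixed reward distribution. Relaxations of replicability for batch learning are studied in \cite{HIY}.

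Concentration of the design is a standard route to inference from adaptive data, going back to Lai and Wei \cite{LW}. Zhang, Closser, Trella and Murphy \cite{ZCTM} use an asymptotic form of it as their definition of a replicable bandit algorithm. Condition~\eqref{eq:def} is a finite-horizon version of that idea, uniform over time. For iid rewards, concentration of the pull counts is known for UCB \cite{KZ21,KZ24}. The closest result is that of Halder, Sengupta, Chowdhury, Praharaj and Khamaru \cite{HSC}, who obtain stability and nearly minimax regret for penalized versions of Exp3 in stochastic bandits. Their algorithm tolerates $o(\sqrt T)$ corrupted rewards, and they leave non-stationary bandits open. Corollary~\ref{cor:clt} gives stability and asymptotic normality with no restriction on how the means vary.

Several of our tools have precedents. Negative regret is used to pay for the variance of rarely sampled arms in \cite{ACFS,ALNS,LLWZ}. The last two papers generate it by increasing a learning rate, whereas we spend it on decreasing one. Locking in part of the running maximum of a capital process is an idea from game-theoretic probability \cite{DRS}.

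The notion in Section~\ref{sec:law} is a form of perfect generalization or bounded max-information \cite{CLN,RRST}. For batch algorithms, notions of this kind are equivalent to replicability \cite{BGH,KKMV}. The usual way to obtain them is differential privacy with parameter about $\eps/\sqrt T$, and Neel and Roth \cite{NR} apply this to stochastic bandits. For adversarial bandits, the private regret bound $\tO(\sqrt{nT/\eps})$ of \cite{ART} yields $T^{3/4}$ by this route. We follow the same route, using the counters of \cite{CSS,DNPR} and the equal-marginals argument of \cite{AS}. The new ingredient is a learner that tolerates the noise.

\subsection{Further Directions \& Open Questions}

We have not optimized the logarithmic factors or the dependence on $d$, and our linear algorithm is not computationally efficient. An oracle-efficient version would cover online shortest paths. For per-round replicability and replicability in law, the joint dependence on $n$ and the replicability parameter is not settled by our bounds. It would also be interesting to replicate the design of a contextual bandit algorithm with a large policy class.

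\section{Model}

\paragraph{Bandits with Time-Varying Distributions}
The action set $\calA$ has $n\ge2$ elements. An oblivious adversary fixes distributions $\calD_1,\dots,\calD_T$ on $[0,1]^{\calA}$. The input is $S=(c_1,\dots,c_T)$, with $c_t\sim\calD_t$ independent. In round $t$ the learner plays $a_t$ and observes only $c_t(a_t)$. We write $\mu_t=\E c_t$, $c_{1:t}=\sum_{s\le t}c_s$ and $\mu_{1:t}=\sum_{s\le t}\mu_s$. The regret is
\[
\sum_{t=1}^T c_t(a_t)-\min_{a\in\calA}c_{1:T}(a).
\]
Point masses are allowed, so our regret bounds hold for every fixed cost sequence.

\paragraph{Online Linear Optimization}
Here $\calA\subset\R^d$, and every cost vector has the form $c_t(a)=\ip{a}{\ell_t}\in[0,1]$ for some $\ell_t\in\R^d$. The feedback is again $c_t(a_t)$.

\paragraph{Design Replicability}
Let $p_t(a)=\Pr[a_t=a\mid (a_s,c_s(a_s))_{s<t}]$. An algorithm is $(\eps,\delta)$-design-replicable if \eqref{eq:def} holds for all $\calD_1,\dots,\calD_T$, where the two runs have independent inputs and independent internal randomness.

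\paragraph{Replicability in Law}
Let $A=(a_1,\dots,a_T)$. An algorithm is \emph{$(\eps,\delta)$-replicable in law} if for all $\calD_1,\dots,\calD_T$ there is a random action sequence $\bar A$, independent of $S$, such that for every event $E$,
\[
\Pr[(S,A)\in E]\le e^\eps\Pr[(S,\bar A)\in E]+\delta,
\]
and the same holds with $A$ and $\bar A$ exchanged.

\paragraph{Notation}
Throughout, $\eps,\delta\in(0,1]$ and
\[
L=4\ln(4nT/\delta),\qquad H=20L .
\]
We use the bounds $L\ge8$, $n^{1/L}\le3$ and $e^{L/2}\ge16n^2T^2$ freely. The notation $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ hides powers of $L$. Inequalities, products and ratios of vectors are coordinatewise, and $\min z$ is the smallest coordinate of $z$. We write $u=e^{\pm\alpha}v$ for $e^{-\alpha}v\le u\le e^\alpha v$.

\section{Design-Replicable Multi-Armed Bandits}

This section presents Hedge with Comeback Bets ($\HCB$, Algorithm~\ref{alg:hcb}). Its design is a deterministic function of the trajectory of estimated cumulative costs. Section~\ref{sec:stab} shows that this function is stable, and Section~\ref{sec:pot} bounds its cost. Both arguments are deterministic. Probability enters in Section~\ref{sec:proof}.

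\subsection{Hedge with Comeback Bets}

The following example is only motivation and is not used in the proofs.

\begin{example}
Arm $1$ has mean cost $1/2$ throughout. Arm $2$ has mean cost $3/4$ for $T/3$ rounds and $1/4$ afterwards. To have regret about $\sqrt T$, an algorithm can sample arm $2$ at rate only about $T^{-1/2}$ in the first phase. The importance-weighted estimate of that arm then has error about $T^{3/4}$. Exponential weights at temperature $\sqrt T$ switches to arm $2$ within a window of about $\sqrt T$ rounds, and the position of this window varies by about $T^{3/4}$ between runs. The direct repair is to explore uniformly at rate $\gamma$ and use temperature $\sqrt{T/\gamma}$. Its regret is about $\gamma T+\sqrt{T/\gamma}\ge T^{2/3}$.
\end{example}

\paragraph{Scales.}
Fix a parameter $W\in[1,T]$. For $z\in\R^\calA$, the \emph{lag} of $a$ is $\Delta(z,a)=z(a)-\min z$. Put $\varphi(r,g)=re^{-Lg/r}$ for $r>0$ and $g\ge0$, and $\varphi(0,0)=0$. A \emph{trajectory} is a sequence $x_0=0,x_1,x_2,\dots$ in $\R^\calA$ with at most $T$ steps. Its \emph{worst lags}, \emph{floor} and \emph{scales} are
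\begin{align*}
\Lambda_t(a)&=\max_{s\le t}\Delta(x_s,a),\\
F_t&=\max\Big\{W,\ \frac1H\max_{s\le t}\max_{a}\varphi\big(\Lambda_s(a),\Delta(x_s,a)\big)\Big\},\\
r_t(a)&=\max\{F_t,\Lambda_t(a)\}.
\end{align*}
All three are nondecreasing in $t$. The quantity $\varphi(\Lambda,\Delta)$ is negligible when an arm is at its worst lag, and it equals $\Lambda$ when the arm leads. So $F_t$ records the largest comeback so far.

\paragraph{The potential.}
An \emph{exploration rule} maps each scale vector $r$ to a distribution $\pi$ on $\calA$ with $\pi\ge1/(2n)$. For multi-armed bandits $\pi$ is always uniform. Given $\theta=(F,r,\pi)$ with $W\le F\le r$, set
\[
\tau=\frac{F}{10L^2},\qquad h=\frac{F^{-1/L}}{12L},\qquad \beta(a)=\frac{W\pi(a)}{4r(a)} .
\]
For $z\in\R^\calA$ define
\[
\Phi=-\tau\ln\sum_a e^{-z(a)/\tau},\qquad g(a)=z(a)-\Phi,\qquad y(a)=\varphi(r(a),g(a)),\qquad Y=\|y\|_L,
\]
and
\[
V_\theta(z)=\Phi+\ip{\beta}{g}-hY .
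\]
The three terms correspond to exponential weights, exploration and the bets. Since $\Phi$ is a soft minimum,
\begin{equation}\label{eq:soft}
\Delta(z,a)\le g(a)\le\Delta(z,a)+\frac{F}{10L},\qquad -\ln n\le\frac{\partial\Phi}{\partial\tau}\le0 .
\end{equation}
Differentiating gives
\begin{equation}\label{eq:grad}
\nabla V_\theta(z)=\beta+s+\big(1-\|\beta+s\|_1\big)w,
\end{equation}
where
\[
w(a)=e^{-g(a)/\tau},\qquad s(a)=hL\,\big(y(a)/Y\big)^{L-1}e^{-Lg(a)/r(a)} .
\]
Here $w$ is a distribution and $\|\beta\|_1\le1/4$. By H\"older's inequality, $\|s\|_1\le hLn^{1/L}\le1/4$. Hence, at every $z$, the gradient is a probability vector that is at least $\beta+s+w/2$.

For a trajectory $x$ we write $\theta_t=(F_t,r_t,\pi_t)$, where $\pi_t$ is the exploration rule applied to $r_t$. We write $V_t$ and $\beta_t$ for the corresponding potential and exploration vector.

\begin{algorithm}[h]
\caption{Hedge with Comeback Bets ($\HCB(W)$)}\label{alg:hcb}
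$x_0\gets0$\;
\For{$t=1,\dots,T$}{
Compute $\theta_{t-1}$ from $x_0,\dots,x_{t-1}$ and set $p_t\gets\nabla V_{t-1}(x_{t-1})$\;
Play $a_t\sim p_t$ and observe $c_t(a_t)$\;
$\hat c_t(a)\gets c_t(a)\one[a=a_t]/p_t(a)$ for all $a$\;
$x_t\gets x_{t-1}+\hat c_t$\;
}
\end{algorithm}

The \emph{reference design} $q_1,\dots,q_T$ is obtained by applying the same formulas to the mean trajectory $(\mu_{1:t})_t$ in place of $x$. It is deterministic.

\begin{theorem}[Regret and Replicability Guarantees of $\HCB$]\label{thm:mab}
Let $W=CL^{7/2}\sqrt{nT}/\eps$ for a sufficiently large absolute constant $C$. For all $\calD_1,\dots,\calD_T$, with probability at least $1-\delta/(2T)$, Algorithm~\ref{alg:hcb} satisfies $p_t=e^{\pm\eps/2}q_t$ for every $t$ and has regret $O(L^{9/2}\sqrt{nT}/\eps)$. In particular it is $(\eps,\delta)$-design-replicable, and the same bound holds for its expected regret.
\end{theorem}

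Here and in the later upper bounds, if the prescribed $W$ exceeds $T$ we play uniformly at random and take $q_t$ uniform. The claims are then trivial, so the proofs assume $W\le T$.

\subsection{Stability of the Design}\label{sec:stab}

Fix a trajectory $x$. A vector $z$ is \emph{$\kappa$-close to $x$ at time $t$} if $|z-x_t|\le\kappa r_t$. A sequence $(z_t)$ is \emph{$\kappa$-close to $x$} if this holds at every time. Closeness is always measured in the scales of $x$. Let $\kappa_0=c_0/L^3$, where $c_0>0$ is a sufficiently small absolute constant.

\begin{lemma}\label{lem:scales}
Let $\kappa\le\kappa_0$.
\begin{enumerate}
\item[(a)] If $z$ is $\kappa$-close to $x$ at time $t$, then for every $a$,
\begin{gather}
|\min z-\min x_t|\le3\kappa HF_t,\qquad |\Delta(z,a)-\Delta(x_t,a)|\le4\kappa\max\{\Lambda_t(a),HF_t\},\label{eq:lag}\\
\Delta(z,a)\le2r_t(a),\qquad r_t(a)\le3HF_t+2L\Delta(z,a).\label{eq:bal}
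\end{gather}
\item[(b)] If a trajectory $x'$ is $\kappa$-close to $x$, then its floor and scales satisfy $F'_t=e^{\pm O(\kappa L)}F_t$ and $r'_t=e^{\pm O(\kappa L)}r_t$.
\item[(c)] If some sequence in $[0,T]^\calA$ is $\kappa$-close to $x$, then all scales of $x$ are at most $2T$.
\item[(d)] If $|x_t-x_{t-1}|\le\kappa r_{t-1}$, then $r_t\le2r_{t-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $r_t(a)>3HF_t$. Then $r_t(a)=\Lambda_t(a)$ and $\varphi(r_t(a),\Delta(x_t,a))\le HF_t<r_t(a)/3$, so $\Delta(x_t,a)\ge r_t(a)/L$. Thus every arm satisfies
\[
r_t(a)\le\max\{3HF_t,\ L\Delta(x_t,a)\}.
\]
In words, an arm whose scale is far above the floor is far from the lead. It follows that
\[
z(a)\ge\min x_t+\Delta(x_t,a)-\kappa r_t(a)\ge\min x_t-3\kappa HF_t
\]
for every $a$, while $z(b)\le\min x_t+3\kappa HF_t$ for a minimizer $b$ of $x_t$. This is the first bound in \eqref{eq:lag}. The second follows because $r_t(a)\le\max\{\Lambda_t(a),HF_t\}$.

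That maximum is at most $Hr_t(a)$, so $\Delta(z,a)\le(1+4\kappa H)r_t(a)\le2r_t(a)$. Finally, if $r_t(a)>3HF_t$ then $\Delta(z,a)\ge(1/L-4\kappa)r_t(a)\ge r_t(a)/(2L)$. This proves \eqref{eq:bal}.

(b) The second bound in \eqref{eq:lag} is nondecreasing in time, so for all $s$ and $a$,
\[
|\Lambda'_s(a)-\Lambda_s(a)|\le4\kappa\max\{\Lambda_s(a),HF_s\}.
\]
Call $(s,a)$ \emph{large} if $\Lambda_s(a)\ge HF_s/2$. For a large pair, passing from $x$ to $x'$ changes both the lag and the worst lag by at most $8\kappa\Lambda_s(a)$. Their ratio lies in $[0,1]$ and changes by $O(\kappa)$, so $\ln\varphi$ changes by $O(\kappa L)$. For any other pair, $\varphi(\Lambda'_s(a),\Delta(x'_s,a))\le\Lambda'_s(a)\le HF_s$. Hence $F'_t\le e^{O(\kappa L)}F_t$.

Conversely, either $F_t=W\le F'_t$, or $F_t$ is attained at a pair with $\Lambda_s(a)\ge HF_t$, which is large. So $F'_t\ge e^{-O(\kappa L)}F_t$. Lastly,
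\[
|r'_t(a)-r_t(a)|\le\max\{|F'_t-F_t|,\ |\Lambda'_t(a)-\Lambda_t(a)|\}=O(\kappa L)\,r_t(a).
\]

(c) Let $M$ be the largest scale. Every lag of $x$ is at most $T+2\kappa M$. Since $\varphi(\Lambda,\Delta)\le\Lambda$, we get $M\le\max\{W,T+2\kappa M\}$, and so $M\le2T$.

(d) The trajectory $(x_0,\dots,x_{t-1},x_{t-1})$ has scales $r_{t-1}$ at time $t$, and $(x_0,\dots,x_t)$ is $\kappa$-close to it. Apply (b).
\end{proof}

\begin{lemma}\label{lem:design}
There is an absolute constant $\alpha_0>0$ with the following property. Let $z$ be $\kappa_0$-close to $x$ at time $t$, and let $\theta=\theta_t=(F,r,\pi)$ have $r\le2T$. Suppose that $\alpha\le\alpha_0$, and that $z'$ and $\theta'=(F',r',\pi')$ satisfy
\[
|z'-z|\le\alpha r/L^3,\qquad F'=e^{\pm\alpha/L^2}F,\qquad r'=e^{\pm\alpha/L^2}r,\qquad\pi'=e^{\pm\alpha}\pi .
\]
Then $\nabla V_{\theta'}(z')=e^{\pm O(\alpha)}\nabla V_\theta(z)$.
\end{lemma}

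\begin{proof}
Put $\eta=\alpha/L^2$, and use primes for quantities computed from $(z',\theta')$. By \eqref{eq:bal},
\begin{equation}\label{eq:pert}
|z'(a)-z(a)|\le60\eta F+2\eta\Delta(z,a).
\end{equation}
The function $f(\lambda)=-\tau\ln\sum_ae^{-\lambda\Delta(z,a)/\tau}$ is concave and nondecreasing on $[0,\infty)$, with values in $[-\tau\ln n,0]$. Its slope on $[1/2,\infty)$ is therefore at most $2\tau\ln n\le F$. We have $\Phi=\min z+f(1)$. By \eqref{eq:pert}, the soft minimum of $z'$ at temperature $\tau$ lies between
\[
\min z+f(1-2\eta)-60\eta F\qquad\text{and}\qquad\min z+f(1+2\eta)+60\eta F .
\]
Changing $\tau$ to $\tau'$ moves it by $O(\eta F)$, by \eqref{eq:soft}. So $|\Phi'-\Phi|=O(\eta F)$, and
\begin{equation}\label{eq:g}
|g'(a)-g(a)|=O(\eta)\,(F+g(a)).
\end{equation}

By \eqref{eq:soft} and \eqref{eq:bal} we have $g\le3r$. So \eqref{eq:g} shows that $g(a)/r(a)$ changes by $O(\eta)$. Hence $\ln y(a)$ and $\ln Y$ change by $O(\eta L)$, and $\ln s(a)$ changes by $O(\eta L^2)=O(\alpha)$. Clearly $\ln\beta(a)$ changes by $O(\alpha)$. The coefficient $1-\|\beta+s\|_1$ therefore changes by $O(\alpha)$ too.

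It remains to treat $w(a)=e^{-k}$, where $k=g(a)/\tau$. By \eqref{eq:g}, $|k'-k|=O(\alpha)(1+k/L^2)$. If $k\le4L$, then $|w'(a)-w(a)|=O(\alpha)w(a)$. If $k>4L$, then $k'\ge k/2$ and
\[
|w'(a)-w(a)|\le O(\alpha)(1+k)e^{-k/2}\le O(\alpha)e^{-L}\le O(\alpha)\beta(a),
\]
because $\beta(a)\ge1/(16nT)$. By \eqref{eq:grad}, the gradient changes by at most $O(\alpha)(\beta+s+w)$, which is $O(\alpha)\nabla V_\theta(z)$.
\end{proof}

\subsection{The Comebacks Pay for the Temperature}\label{sec:pot}

The next lemma is the core of the regret analysis. The floor $F_T$ can be nearly linear in $T$, but it does not appear in the bound. We allow the potential to be evaluated along a sequence other than $x$, since Section~\ref{sec:law} needs this. Define the \emph{exploration cost} of $x$ by
\[
\Gamma=\sum_{t=1}^T\sum_a\big(\beta_{t-1}(a)-\beta_t(a)\big)_+\,r_t(a).
\]

\begin{lemma}\label{lem:pot}
Let $x$ have $r_T\le2T$. Let $z_0,\dots,z_T$ be $\kappa_0$-close to $x$, and let $u$ be $\kappa_0$-close to $x$ at time $T$. Then
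\[
\sum_{t=1}^T\big(V_{t-1}(z_t)-V_{t-1}(z_{t-1})\big)\le\min u+3\Gamma+3W .
\]
\end{lemma}

\begin{proof}
The left side equals $V_T(z_T)-V_0(z_0)+\sum_t\big(V_{t-1}(z_t)-V_t(z_t)\big)$. Fix $t$ and evaluate everything at $z_t$. Unprimed quantities use $\theta_{t-1}$ and primed ones use $\theta_t$. We bound the three terms of
\[
V_{t-1}(z_t)-V_t(z_t)=(\Phi-\Phi')+\big(\ip\beta g-\ip{\beta'}{g'}\big)+(h'Y'-hY).
\]

\emph{Temperature.} By \eqref{eq:soft}, $0\le\Phi-\Phi'\le(F'-F)/(10L)$. In particular $g\le g'$.

\emph{Exploration.} By \eqref{eq:soft} and \eqref{eq:bal}, $0\le g'\le3r'$. So
\[
\ip\beta g-\ip{\beta'}{g'}\le\ip{\beta-\beta'}{g'}\le3\sum_a(\beta(a)-\beta'(a))_+\,r'(a).
\]

\emph{Bets.} We first claim that $y'(a)\le y(a)+(F'-F)+1/T$ for every $a$. The function $\varphi$ is decreasing in $g$, and $0\le\partial\varphi/\partial r\le1$. So the claim holds if $r'(a)-r(a)\le F'-F$. Otherwise $r'(a)$ exceeds both $F'$ and $r(a)$. Then $a$ has just reached a new worst lag, that is, $r'(a)=\Delta(x_t,a)$. By \eqref{eq:lag}, $g'(a)\ge r'(a)/2$, and so $y'(a)\le2Te^{-L/2}\le1/T$. This proves the claim. Taking norms,
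\begin{equation}\label{eq:Yup}
Y'-Y\le3(F'-F+1/T).
\end{equation}

Next suppose $F'>F$. Then some arm $b$ has $\varphi(\Lambda_t(b),\Delta(x_t,b))=HF'$, and hence $r'(b)=\Lambda_t(b)\ge HF'$. By \eqref{eq:soft} and \eqref{eq:lag},
\[
g'(b)\le\Delta(x_t,b)+4\kappa_0r'(b)+\frac{F'}{10L}.
\]
Therefore $Y'\ge y'(b)\ge HF'e^{-4\kappa_0L-1/(10H)}\ge10LF'$. By concavity of the $L$th root,
\[
h-h'=h\big(1-(F/F')^{1/L}\big)\ge\frac{h(F'-F)}{LF'} .
\]
So $(h-h')Y'\ge10h(F'-F)$, and this is also true when $F'=F$. Combining it with \eqref{eq:Yup},
\[
h'Y'-hY=h(Y'-Y)-(h-h')Y'\le-7h(F'-F)+\frac{3h}T\le-\frac{F'-F}{5L}+\frac1T .
\]
The last step uses $1/(33L)\le h\le1/3$, which holds because $1\le F\le e^L$.

\emph{Summing.} The gain from the bets is twice the cost of the temperature. Hence
\[
\sum_t\big(V_{t-1}(z_t)-V_t(z_t)\big)\le3\Gamma+1-\frac{F_T-W}{10L}.
\]
At time $0$ we have $x_0=0$ and $r_0=F_0=W$, so
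\[
V_0(z_0)\ge-\kappa_0W-\frac{W}{10L}-\frac{W}{4L}\ge-\frac W2 .
\]
At time $T$, using $g\le3r_T$ and then \eqref{eq:lag} for both $z_T$ and $u$,
\[
V_T(z_T)\le\min z_T+\frac{3W}4\le\min u+6\kappa_0HF_T+\frac{3W}4\le\min u+\frac{F_T}{10L}+\frac{3W}4 .
\]
The terms in $F_T$ cancel, and the lemma follows.
\end{proof}

Suppose that $\pi$ is uniform, $r_T\le2T$, and $r_t\le2r_{t-1}$ for all $t$. Since $v-1\le2\ln v$ on $[1,2]$,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac W{4n}\sum_{t,a}\Big(\frac{r_t(a)}{r_{t-1}(a)}-1\Big)\le\frac W{2n}\sum_a\ln\frac{r_T(a)}W\le WL .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mab}}\label{sec:proof}

We need a concentration bound in which errors are measured by the algorithm's own, random, scales.

\begin{lemma}\label{lem:conc}
Let $r_0\le r_1\le\cdots$ be a positive adapted scalar process. Let $\xi_1,\dots,\xi_T$ be martingale differences with $|\xi_t|\le b\,r_{t-1}$ and conditional variance at most $v\,r_{t-1}^2$. With probability at least $1-2e^{-L}$, for all $t\ge 1$,
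\[
\Big|\sum_{s\le t}\xi_s\Big|\le2\big(\sqrt{2vTL}+bL\big)\,r_{t-1}.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:freedman} to $M_t=\sum_{s\le t}\xi_s/r_{s-1}$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{s=1}^tr_{s-1}(M_s-M_{s-1})=r_{t-1}M_t-\sum_{s=1}^{t-1}(r_s-r_{s-1})M_s .
\end{equation}
The absolute values of the coefficients on the right sum to at most $2r_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mab}]
\emph{Estimation.} Since $p_t\ge\beta_{t-1}$, we have $1/p_t(a)\le4nr_{t-1}(a)/W$. Both $\hat c_t(a)-\mu_t(a)$ and $\hat c_t(a)-c_t(a)$ are martingale differences whose absolute value and conditional variance are at most $1/p_t(a)$. As $r_{t-1}\ge W$, Lemma~\ref{lem:conc} applies with $b=4n/W$ and $v=4n/W^2$. Also, $W\le T$ implies $nL\le T$. So with probability at least $1-4ne^{-L}\ge1-\delta/(2T)$, both $(\mu_{1:t})$ and $(c_{1:t})$ are $\kappa$-close to $x$, where
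\[
\kappa=O\big(\sqrt{nTL}/W\big)=O\big(\eps/(CL^3)\big).
\]
We work on this event. For large $C$, both $\kappa$ and $4n/W$ are at most $\kappa_0$. Lemma~\ref{lem:scales}(c,d) gives $r_T\le2T$ and $r_t\le2r_{t-1}$.

\emph{Replicability.} By Lemma~\ref{lem:scales}(b), the floor and scales of the mean trajectory are within $e^{\pm O(\kappa L)}$ of those of $x$. Apply Lemma~\ref{lem:design} with $z=x_{t-1}$, $z'=\mu_{1:t-1}$ and $\alpha=O(\kappa L^3)$. It gives $q_t=e^{\pm O(\eps/C)}p_t$, as required. A union bound over two runs gives \eqref{eq:def}.

\emph{Regret.} We have $c_t(a_t)=\ip{p_t}{\hat c_t}$ and $0\le\hat c_t\le(4n/W)r_{t-1}$. By Lemma~\ref{lem:design} with $\theta'=\theta$, the gradient of $V_{t-1}$ is at least $(1-O(nL^3/W))p_t$ along the segment from $x_{t-1}$ to $x_t$. Hence
\[
c_t(a_t)\le V_{t-1}(x_t)-V_{t-1}(x_{t-1})+O(nL^3/W).
\]
Sum over $t$, and apply Lemma~\ref{lem:pot} with $z=x$ and $u=c_{1:T}$. By \eqref{eq:Gamma}, the regret is $O(WL+nTL^3/W)=O(WL)$. The failure event adds at most $1$ to the expected regret.
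\end{proof}

\subsection{Per-Round Replicability and Inference}\label{sec:conseq}

\begin{corollary}\label{cor:round}
There is a bandit algorithm with expected regret $\tO(\sqrt{nT}/\rho)$ such that, for all $\calD_1,\dots,\calD_T$ and every $t$, $\Pr_{S,S',R}[a_t(S,R)=a_t(S',R)]\ge1-\rho$.
\end{corollary}

\begin{proof}
Run $\HCB$ with $\eps=\delta=\rho/3$. Use the standard correlated sampling rule $a_t=\arg\min_aE_t(a)/p_t(a)$, where the $E_t(a)$ are shared independent exponential variables. Each run on its own is distributed as Algorithm~\ref{alg:hcb}. So, except with probability $\delta$, both designs are within $e^{\pm\eps/2}$ of $q_t$ in round $t$. Given two such histories, both runs choose $a$ with probability
\[
\Big(\sum_b\max\Big\{\frac{p_t(b)}{p_t(a)},\frac{p'_t(b)}{p'_t(a)}\Big\}\Big)^{-1}\ge e^{-2\eps}p_t(a).
\]
They therefore disagree with probability at most $2\eps+\delta=\rho$.
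\end{proof}

\begin{corollary}\label{cor:clt}
Fix $n$ and an arm $a$. For each $T$, run $\HCB$ with $\eps=1/\ln T$ and $\delta=1/T$ on arbitrary distributions, which may depend on $T$. The regret is $\tO(\sqrt{nT})$, and the following hold as $T\to\infty$.
\begin{enumerate}
\item[(i)] The number of pulls of $a$, divided by the deterministic quantity $\sum_tq_t(a)$, tends to $1$ in probability.
\item[(ii)] If $\sum_t\mathrm{Var}(c_t(a))=\Omega(T)$, then $(x_T(a)-\mu_{1:T}(a))/B_T$ converges in distribution to $N(0,1)$, where $B_T^2=\sum_t\big(\E[c_t(a)^2]/q_t(a)-\mu_t(a)^2\big)$.
\end{enumerate}
\end{corollary}

Note that $B_T^2$ is exactly the variance of the same estimator under the non-adaptive design $q$.

\begin{proof}
(i) The scales of the mean trajectory are at most $T$, so $Q=\sum_tq_t(a)\ge W/(4n)\to\infty$. The number of pulls minus $\sum_tp_t(a)$ has mean zero and variance at most $\E\sum_tp_t(a)\le e^\eps Q+1$. By Theorem~\ref{thm:mab}, $\sum_tp_t(a)/Q\to1$ in probability.

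(ii) We have $B_T^2\ge\sum_t\mathrm{Var}(c_t(a))=\Omega(T)$. The conditional variance of $\hat c_t(a)$ is $\E[c_t(a)^2]/p_t(a)-\mu_t(a)^2$. On the event in the proof of Theorem~\ref{thm:mab}, these variances sum to $B_T^2\pm O(\eps)(B_T^2+T)=(1+o(1))B_T^2$. The increments are bounded by the predictable quantities $1/p_t(a)$, which on that event are at most $8nT/W=o(B_T)$. So the conditional Lindeberg sum vanishes on that event for large $T$, and Theorem~\ref{thm:clt} applies.
\end{proof}

\section{Online Linear Optimization with Bandit Feedback}

Let $\calA\subset\R^d$ have $n$ elements. Append a coordinate equal to $1$ to every action and pass to the span of the actions. This increases $d$ by at most one. We may thus assume that $\calA$ spans $\R^d$, and that some $u_0$ has $\ip a{u_0}=1$ for all $a\in\calA$.

We make two changes to Algorithm~\ref{alg:hcb}. First, we use the usual linear estimator \cite{DHK},
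\[
\hat c_t(a)=c_t(a_t)\,a^\top\Sigma_t^{-1}a_t,\qquad\Sigma_t=\sum_bp_t(b)\,bb^\top .
\]
Second, we change the exploration rule. Given $r$, write $\tilde a=a/\sqrt{r(a)}$. Draw $(b_1,\dots,b_d)\in\calA^d$ with probability $|\det(\tilde b_1,\dots,\tilde b_d)|^{2L}/Z(r)$, where $Z(r)$ is the normalizer. All the $b_i$ have the same law $\nu$. Let $\pi$ be the average of $\nu$ and the uniform distribution.

\begin{theorem}\label{thm:lin}
With $W=Cd^2L^{7/2}\sqrt T/\eps$ for a sufficiently large absolute constant $C$, this algorithm is $(\eps,\delta)$-design-replicable and has expected regret $O(d^3L^{11/2}\sqrt T/\eps)$.
\end{theorem}

The number of actions enters only through $L$. An infinite action set can be replaced by a $1/T$-net in the seminorm defined by the feasible cost vectors. Such a net has $\ln n=O(d\ln (3T))$ and adds at most $1$ to the regret.

\begin{lemma}\label{lem:span}
The exploration rule has the following properties.
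\begin{enumerate}
\item[(a)] If $r'=e^{\pm\eta}r$, then $\pi'=e^{\pm2dL\eta}\pi$.
\item[(b)] $\Sigma_t$ is invertible, and $a^\top\Sigma_t^{-1}a\le25d^2r_{t-1}(a)/W$ for all $a\in\calA$.
\item[(c)] If $r_T\le2T$ and $r_t\le2r_{t-1}$ for all $t$, then $\Gamma=O(dL^2W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weight of every tuple changes by a factor $e^{\pm dL\eta}$.

(b) Take $r=r_{t-1}$, and write $\tilde a=\sum_i\lambda_i\tilde b_i$ in the random basis. By Cramer's rule, $|\lambda_i|^{2L}$ is the weight of the tuple with $b_i$ replaced by $a$, divided by the weight of the original tuple. Each modified tuple arises from at most $n$ original ones. So $\E|\lambda_i|^{2L}\le n$, and $\E\lambda_i^2\le n^{1/L}\le3$. For any $u\in\R^d$, Cauchy--Schwarz gives
\[
\ip{\tilde a}u^2=\Big(\E\sum_i\lambda_i\ip{\tilde b_i}u\Big)^2\le3d^2\sum_b\nu(b)\ip{\tilde b}u^2\le\frac{24d^2}W\,u^\top\Sigma_tu,
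\]
because $p_t(b)\ge W\nu(b)/(8r(b))$. Since $\calA$ spans $\R^d$, the matrix $\Sigma_t$ is invertible. Now take $u=\Sigma_t^{-1}a$.

(c) The uniform half of $\pi$ contributes at most $WL$, by \eqref{eq:Gamma}. For the other half, consider a step from $r$ to $r'$. Put $\chi=\prod_i(r(b_i)/r'(b_i))^L\le1$, and take expectations under the old distribution of tuples. Then $Z(r')/Z(r)=\E\chi\le1$, so $\nu'(a)\ge\E[\chi\one[b_1=a]]$. Also
\[
\frac{r'(b_1)}{r(b_1)}-1\le2\Big(1-\frac{r(b_1)}{r'(b_1)}\Big)\le2(1-\chi).
\]
Hence
\[
\sum_a\Big(\nu(a)\frac{r'(a)}{r(a)}-\nu'(a)\Big)_+\le\E\Big[\frac{r'(b_1)}{r(b_1)}-\chi\Big]\le3\,\E[1-\chi]\le3\ln\frac{Z(r)}{Z(r')} .
\]
The step contributes $W/8$ times the left side. The right side telescopes to at most $3dL\ln(2T/W)\le3dL^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Write $\|a\|_t^2=a^\top\Sigma_t^{-1}a$. Given the past and $c_t$, the estimate $\hat c_t(a)$ has mean $c_t(a)$ and second moment at most $\|a\|_t^2\le25d^2r_{t-1}(a)^2/W^2$. Moreover,
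\[
|\hat c_t(a)|\le\|a\|_t\|a_t\|_t\le\gamma_tr_{t-1}(a),\qquad\text{where }\gamma_t=5d\|a_t\|_t/W .
\]
As long as $r_{t-1}\le2T$, Lemma~\ref{lem:span}(b) and $W\ge d^2L$ give $\gamma_t=O(d\sqrt{T/L}/W)$.

\emph{Estimation.} Apply Lemma~\ref{lem:conc} to $\hat c_t(a)-\mu_t(a)$ and $\hat c_t(a)-c_t(a)$, each multiplied by the predictable indicator that $r_{t-1}\le2T$. With probability at least $1-\delta/(2T)$, all the partial sums are at most $\kappa r_{t-1}(a)$ in absolute value, where $\kappa=O(d\sqrt{TL}/W)$. We work on this event. If $r_{t-1}\le2T$, then the mean trajectory is $\kappa$-close to $x$ through time $t$, and Lemma~\ref{lem:scales}(c) gives $r_t\le2T$. By induction all the indicators equal $1$. So $(\mu_{1:t})$ and $(c_{1:t})$ are $\kappa$-close to $x$. Lemma~\ref{lem:scales}(d) gives $r_t\le2r_{t-1}$.

\emph{Replicability.} By Lemmas~\ref{lem:scales}(b) and~\ref{lem:span}(a), Lemma~\ref{lem:design} applies with $\alpha=O(\kappa dL^3)=O(\eps/C)$. So $p_t=e^{\pm\eps/2}q_t$ for all $t$.

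\emph{Regret.} Since $\sum_bp_t(b)b=\Sigma_tu_0$, we have $\ip{p_t}{\hat c_t}=c_t(a_t)$. By Cauchy--Schwarz, $\ip{p_t}{|\hat c_t|}\le\|a_t\|_t$. Lemma~\ref{lem:design}, applied along the segment from $x_{t-1}$ to $x_t$, gives
\[
c_t(a_t)\le V_{t-1}(x_t)-V_{t-1}(x_{t-1})+O(\gamma_tL^3)\|a_t\|_t .
\]
By Lemmas~\ref{lem:pot} and~\ref{lem:span}(c), the regret on our event is at most $O(dL^2W)+O(dL^3/W)\sum_t\|a_t\|_t^2$. Finally, $\E\|a_t\|_t^2=d$. The expected regret is therefore $O(dL^2W+d^2L^3T/W)=O(dL^2W)$.
\end{proof}

\section{Replicating the Law of the Entire Action Sequence}\label{sec:law}

We return to $n$ arms and uniform $\pi$.

\begin{theorem}\label{thm:law}
Algorithm~\ref{alg:noisy}, with $\sigma=4L^{3/2}\sqrt T/\eps$, is $(\eps,\delta)$-replicable in law and has expected regret $O(L^{13/2}n\sqrt T/\eps)$.
\end{theorem}

Two consequences follow directly from the definition. First, for independent inputs $S,S'$, the expected total variation distance between the laws of the whole action sequence given $S$ and given $S'$ is at most $2(\eps+\delta)$. Second, consider any test or confidence procedure whose error probability is at most $\alpha$ for every fixed action sequence. Its error probability on the data collected by the algorithm is at most $e^\eps\alpha+\delta$.

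\subsection{Hedge with Comeback Bets on Noisy Counters}

The algorithm learns only from designated exploration rounds. Let $b_t(a)$ indicate that round $t$ explores arm $a$, and let $U_t(a)=\sum_{s\le t}b_s(a)c_s(a)$.

A \emph{noisy counter} \cite{CSS,DNPR} works as follows. At the end of each dyadic interval $I\subseteq[T]$, and for each arm $a$, it releases $\sum_{s\in I}b_s(a)c_s(a)$ plus an independent $N(0,\sigma^2)$ variable. There are at most $2T$ dyadic intervals. Each round lies in at most $L$ of them, and each prefix is a disjoint union of at most $L$ of them. Adding releases gives estimates $\tilde U_t=U_t+N_t$, where $N_0=0$ and $N_t(a)$ is a centered Gaussian with variance at most $\sigma^2L$.

We use two counters $\tilde U$ and $\tilde U'$ with independent noise. The first determines the scales, and the second determines where the gradient is evaluated. For a sufficiently large absolute constant $C$, set
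\[
W=C\big(L^{7/2}\sqrt{nT}+L^4n\sigma\big),\qquad\gamma=4n/W,\qquad\lambda=2\gamma\sigma\sqrt L .
\]

\begin{algorithm}[h]
\caption{$\HCB$ on noisy counters}\label{alg:noisy}
$x_0\gets0$ and $x'_0\gets0$\;
\For{$t=1,\dots,T$}{
Compute $\theta_{t-1}$ from $x_0,\dots,x_{t-1}$\;
$z_{t-1}\gets x'_{t-1}+G_{t-1}+\lambda\sqrt{2L}\,r_{t-1}$, with padding noise $G_{t-1}$ as defined below\;
$p_t\gets\nabla V_{t-1}(z_{t-1})$\;
With probability $\beta_{t-1}(a)$, explore arm $a$. With the remaining probability, use separate randomness to play from $(p_t-\beta_{t-1})/(1-\|\beta_{t-1}\|_1)$ and discard the feedback\;
Update both counters\;
$x_t\gets x_{t-1}+\gamma r_{t-1}(\tilde U_t-\tilde U_{t-1})$ and $x'_t\gets x'_{t-1}+\gamma r_{t-1}(\tilde U'_t-\tilde U'_{t-1})$\;
}
\end{algorithm}

In this section $p_t$ is the law of $a_t$ given the algorithm's full internal state. Let
\[
\hat c_t=b_tc_t/\beta_{t-1}=\gamma r_{t-1}(U_t-U_{t-1}),\qquad X_t=\hat c_{1:t}
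\]
be the noiseless estimates. Let $\calG$ be the $\sigma$-field generated by $S$, the exploration coins and the noise of the first counter. It determines $x$, $X$ and all the $\theta_t$, and it is independent of the noise of the second counter.

By \eqref{eq:abel}, given $\calG$, the coordinates of $x'_t-X_t$ are independent centered Gaussians with standard deviations at most $\lambda r_t(a)$. Their variances are known functions of the scales. The padding $G_t$ is fresh centered Gaussian noise, independent across arms, that raises these standard deviations to exactly $\lambda r_t(a)$. Thus, given $\calG$, each $z_t$ has the same law as
\begin{equation}\label{eq:star}
z_t^*=X_t+\lambda r_t\,\big(\zeta+\sqrt{2L}\big),
\end{equation}
where $\zeta\in\R^\calA$ is a single standard Gaussian vector, independent of everything else.

\begin{lemma}\label{lem:noisy}
For every $\sigma>0$, the expected regret of Algorithm~\ref{alg:noisy} is $O(WL)$.
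\end{lemma}

\begin{proof}
Let $p_t^*=\nabla V_{t-1}(z^*_{t-1})$, and let $\iota_t$ indicate that $r_{t-1}\le2T$. By unbiasedness of $\hat c_t$, and then by \eqref{eq:star},
\begin{equation}\label{eq:marg}
\E[\iota_tc_t(a_t)]=\E[\iota_t\ip{p_t}{c_t}]=\E[\iota_t\ip{p_t}{\hat c_t}]=\E[\iota_t\ip{p^*_t}{\hat c_t}].
\end{equation}
Consider the event that, for all $t\ge1$ and all $a$,
\[
|N_t(a)|\le\sqrt2\,\sigma L,\qquad|\zeta(a)|\le\sqrt{2L},\qquad|X_t(a)-c_{1:t}(a)|\le O\big(\sqrt{nTL}/W\big)\,r_{t-1}(a).
\]
By Gaussian tail bounds and Lemma~\ref{lem:conc}, used as in Section~\ref{sec:proof}, it fails with probability at most $6nTe^{-L}\le T^{-2}$.

On this event, \eqref{eq:abel} gives $|x_t-X_t|\le\lambda\sqrt{2L}\,r_{t-1}$. The quantities $\gamma$, $\lambda\sqrt{2L}$ and $\sqrt{nTL}/W$ are all $O(1/(CL^3))$. So $(z_t^*)$ and $(c_{1:t})$ are $\kappa_0$-close to $x$, and $|x_t-x_{t-1}|\le\kappa_0r_{t-1}$. By Lemma~\ref{lem:scales}(c,d), all the $\iota_t$ equal $1$ and \eqref{eq:Gamma} holds.

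Since $\zeta+\sqrt{2L}\ge0$ and the scales are nondecreasing, $z_t^*\ge z^*_{t-1}+\hat c_t$. The potential is nondecreasing in each coordinate, so Lemma~\ref{lem:design} gives
\[
V_{t-1}(z^*_t)-V_{t-1}(z^*_{t-1})\ge V_{t-1}(z^*_{t-1}+\hat c_t)-V_{t-1}(z^*_{t-1})\ge e^{-O(\gamma L^3)}\ip{p_t^*}{\hat c_t}.
\]
By Lemma~\ref{lem:pot} and the bound $\gamma L^3T=O(W)$,
\[
\sum_t\ip{p^*_t}{\hat c_t}\le\big(1+O(\gamma L^3)\big)\big(\min c_{1:T}+O(WL)\big)\le\min c_{1:T}+O(WL).
\]
Off the event, $\sum_t\iota_t\ip{p_t^*}{\hat c_t}\le2\gamma T^2\le T^2$ and $\sum_t(1-\iota_t)c_t(a_t)\le T$. These contribute $O(1)$ in expectation. Summing \eqref{eq:marg} over $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
The regret bound is Lemma~\ref{lem:noisy}. Let $\mathcal O$ be the chronological record of the exploration indicators, the releases of both counters, the padding and the actions. Let $P$ be the law of $(S,\mathcal O)$. Let $Q$ be its law when $S$ is drawn as before but the algorithm is run on the fixed input $(\mu_1,\dots,\mu_T)$. Under $Q$ the actions are independent of $S$. It suffices to show that $|\ln(dP/dQ)|\le\eps$ except with probability $\delta$, under each of $P$ and $Q$.

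Apart from the releases, each entry of $\mathcal O$ is generated from the earlier entries by the same rule under both laws. The release indexed by $k=(\text{counter},I,a)$ is Gaussian with variance $\sigma^2$ under both laws, and the two conditional means differ by
\[
d_k=\sum_{s\in I}b_s(a)\big(c_s(a)-\mu_s(a)\big).
\]
Let $\omega_k$ be the noise in that release, and put
\[
v=\sum_kd_k^2/\sigma^2,\qquad M=\sum_kd_k\omega_k/\sigma^2 .
\]
Then $\ln(dP/dQ)$ equals $M+v/2$ under $P$ and $M-v/2$ under $Q$. The rest of the argument applies to both laws.

The cost $c_s$ is independent of $b_1,\dots,b_s$ and $c_1,\dots,c_{s-1}$ jointly. With $m_k=\sum_{s\in I}b_s(a)$, Hoeffding's lemma therefore gives $\E\exp(ud_k-u^2m_k/8)\le1$ for every real $u$. Hence $\Pr[d_k^2>jL,\ m_k=j]\le2e^{-2L}$ for each $j\ge1$. By a union bound, $d_k^2\le Lm_k$ for all $k$, except with probability $4nT^2e^{-2L}$. Each round explores at most one arm, so $\sum_km_k\le2LT$. On this event,
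\[
v\le v_0:=\frac{2L^2T}{\sigma^2}=\frac{\eps^2}{8L}.
\]

Each $\omega_k$ is independent of $S$ and the earlier record, which together determine $d_k$. So $\E\exp(uM-u^2v/2)=1$ for every real $u$, and
\[
\Pr\big[|M|>\sqrt{2v_0L},\ v\le v_0\big]\le2e^{-L}.
\]
Except with probability $4nT^2e^{-2L}+2e^{-L}\le\delta$, we conclude that $|\ln(dP/dQ)|\le\sqrt{2v_0L}+v_0/2\le\eps$.
\end{proof}

\begin{remark*}
For two fixed inputs that differ in one round, $\sum_kd_k^2\le2L$ always holds. So the same computation, with $\sigma=4L/\eps$, shows that Algorithm~\ref{alg:noisy} is $(\eps,\delta)$-differentially private. By Lemma~\ref{lem:noisy}, its expected regret is then $\tO(\sqrt{nT}+n/\eps)$.
\end{remark*}

\section{Lower Bounds for Replicable Bandits}

Both proofs adapt the coin argument of \cite{ILPS}, which \cite{ABB} used for the experts problem. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$ for $q\in[\frac14,\frac34]$. We also use the fact that every bandit algorithm has expected regret $\Omega(\min\{T,\sqrt{nT}\})$ on some iid instance \cite{ACFS}.

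\begin{theorem}\label{thm:lb}
Let $\delta\le1/20$. Every algorithm that is $(\eps,\delta)$-design-replicable on iid inputs has expected regret $\Omega(\min\{T,\sqrt{nT}/\eps\})$ on some iid input.
\end{theorem}

\begin{proof}
By the bound of \cite{ACFS} we may assume $\eps\le1/100$. Start from the instance in which all costs are independent $\mathrm{Ber}(1/2)$ variables. Choose an arm $i$ for which $Z=\sum_tp_t(i)$ has mean at most $T/n$. In instance $u\in[0,1/4]$, change the cost of arm $i$ to $\mathrm{Ber}(1/2-u)$. Fixing a suitable outcome of the second run in \eqref{eq:def} gives a number $z_u$ with
\[
\Pr\nolimits_u\big[e^{-\eps}z_u\le Z\le e^\eps z_u\big]\ge1-\delta .
\]
In particular, $z_0\le e^\eps T/((1-\delta)n)\le1.07\,T/n$.

We claim that if $z_u\le1.3\,T/n$ and $|u'-u|\le\frac15\sqrt{n/T}$, then $z_{u'}\le e^{2\eps}z_u$. Stop the history just before the first round $t$ with $\sum_{s\le t}p_s(i)>2T/n$. The stopped history determines the event $\{Z\le e^\eps z_u\}$, and it contains at most $2T/n$ pulls of $i$ in expectation. By the chain rule, the divergence between its laws under $u$ and $u'$ is at most
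\[
\frac{2T}n\cdot\frac{16}3\cdot\frac n{25T}<\frac12 .
\]
Their total variation distance is thus below $1/2$, and $\Pr_{u'}[Z\le e^\eps z_u]\ge1/2-\delta>\delta$. This forces $e^{-\eps}z_{u'}\le e^\eps z_u$, which proves the claim.

Let $k=\lfloor1/(12\eps)\rfloor$ and $u^*=\min\{\frac14,\frac k5\sqrt{n/T}\}$. Move from $0$ to $u^*$ in $k$ equal steps. Since $1.07e^{1/6}<1.3$, the claim applies at every step, and $z_{u^*}\le1.3\,T/n$. In instance $u^*$, the expected number of pulls of the best arm is therefore
\[
\E Z\le e^\eps z_{u^*}+\delta T\le\frac{3T}4 .
\]
The expected regret is at least $u^*T/4$.
\end{proof}

\begin{theorem}\label{thm:lb2}
Suppose that on iid inputs an algorithm is per-round $\rho$-replicable, or is $(\eps,\delta)$-replicable in law with $2(\eps+\delta)\le\rho$. Then its expected regret is $\Omega(\min\{T,\sqrt{nT}+\sqrt T/\rho\})$ on some iid input.
\end{theorem}

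\begin{proof}
By \cite{ACFS}, it suffices to prove the bound $\Omega(\min\{T,\sqrt T/\rho\})$ for $\rho\le1/100$. For $|u|\le1/4$, let arm $1$ cost $1/2$, let arm $2$ cost $\mathrm{Ber}(1/2+u)$, and let all other arms cost $1$. Let $\psi(S)$ be the expected fraction of rounds spent on arm $2$ given $S$, and let $m(u)=\E_u\psi(S)$.

Either hypothesis gives $\E_u|\psi(S)-\psi(S')|\le\rho$. By the inequalities of Jensen and Markov, $\Pr_u[|\psi(S)-m(u)|\le4\rho]\ge3/4$. If $|u-u'|\le1/(4\sqrt T)$, the two laws of $S$ are at total variation distance less than $1/2$. The corresponding events then intersect, so $|m(u)-m(u')|\le8\rho$.

Let $k=\lfloor1/(32\rho)\rfloor$ and $u^*=\min\{\frac14,k/(4\sqrt T)\}$. Then $m(-u^*)-m(u^*)\le16k\rho\le1/2$. The expected regrets at $u^*$ and $-u^*$ sum to at least
\[
u^*T\big(m(u^*)+1-m(-u^*)\big)\ge\frac{u^*T}2 . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

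\bibitem{ALNS} A.~Agarwal, H.~Luo, B.~Neyshabur and R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.

\bibitem{AS} N.~Agarwal and K.~Singh. The price of differential privacy for online learning. \emph{ICML}, 2017.

\bibitem{ABB} S.~Ahmadi, S.~Bhandari and A.~Blum. Replicable online learning. \emph{NeurIPS}, 2025. arXiv:2411.13730.

\bibitem{ART} H.~Asi, V.~Raman and K.~Talwar. Faster rates for private adversarial bandits. \emph{ICML}, 2025.

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.

\bibitem{BGS} M.~Bollini, G.~Genalti, F.~E.~Stradi, M.~Castiglioni and A.~Marchesi. Replicable constrained bandits. arXiv:2602.14580, 2026.

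\bibitem{BGH} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.

\bibitem{CSS} T.-H.~H.~Chan, E.~Shi and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 2011.

\bibitem{CLN} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth and Z.~S.~Wu. Adaptive learning with robust generalization guarantees. \emph{COLT}, 2016.

\bibitem{DHK} V.~Dani, T.~Hayes and S.~Kakade. The price of bandit information for online optimization. \emph{NIPS}, 2007.

\bibitem{DRS} A.~P.~Dawid, S.~de~Rooij, G.~Shafer, A.~Shen, N.~Vereshchagin and V.~Vovk. Insuring against loss of evidence in game-theoretic probability. \emph{Statistics \& Probability Letters}, 2011.

\bibitem{DB} R.~Deb and A.~Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.

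\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem{EKK} H.~Esfandiari, A.~Kalavasis, A.~Karbasi, A.~Krause, V.~Mirrokni and G.~Velegkas. Replicable bandits. \emph{ICLR}, 2023.

\bibitem{Fr} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.

\bibitem{HSC} B.~Halder, I.~Sengupta, K.~Chowdhury, S.~Praharaj and K.~Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

\bibitem{HH} P.~Hall and C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HIY} M.~Hopkins, R.~Impagliazzo and C.~Ye. Approximate replicability in learning. Preprint, 2025.

\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

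\bibitem{KKMV} A.~Kalavasis, A.~Karbasi, S.~Moran and G.~Velegkas. Statistical indistinguishability of learning algorithms. \emph{ICML}, 2023.

\bibitem{KZ21} A.~Kalvit and A.~Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. \emph{NeurIPS}, 2021.

\bibitem{KZ24} K.~Khamaru and C.-H.~Zhang. Inference with the upper confidence bound algorithm. Preprint, 2024.

\bibitem{LW} T.~L.~Lai and C.~Z.~Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 1982.

\bibitem{LLWZ} C.-W.~Lee, H.~Luo, C.-Y.~Wei and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.

\bibitem{NR} S.~Neel and A.~Roth. Mitigating bias in adaptive data gathering via differential privacy. \emph{ICML}, 2018.

\bibitem{RRST} R.~Rogers, A.~Roth, A.~Smith and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.

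\bibitem{ZCTM} K.~W.~Zhang, N.~Closser, A.~L.~Trella and S.~A.~Murphy. Replicable bandits for digital health interventions. Preprint, 2024.

\end{thebibliography}

\appendix
\section{Some Standard Martingale Results}

\begin{theorem}[Freedman's inequality \cite{Fr}]\label{thm:freedman}
Let $M_0=0,M_1,\dots,M_T$ be a martingale whose increments have absolute value at most $b$ and conditional variance at most $v$. Then for every $L>0$,
\[
\Pr\Big[\max_{t\le T}|M_t|>\sqrt{2vTL}+bL\Big]\le2e^{-L}.
\]
\end{theorem}

\begin{theorem}[Martingale central limit theorem {\cite[Corollary 3.1]{HH}}]\label{thm:clt}
For each $T$, let $\xi_{T,1},\dots,\xi_{T,T}$ be square-integrable martingale differences, and let $\E_{t-1}$ denote conditional expectation given the past. Suppose that, in probability,
\[
\sum_t\E_{t-1}[\xi_{T,t}^2]\to1\qquad\text{and}\qquad\sum_t\E_{t-1}\big[\xi_{T,t}^2\one[|\xi_{T,t}|>\eta]\big]\to0\quad\text{for every }\eta>0 .
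\]
Then $\sum_t\xi_{T,t}$ converges in distribution to $N(0,1)$.
\end{theorem}

\end{document}
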